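# Online Markov Decision Processes with Trends and Seasons: A Second-Order Dynamic Regret Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a unichain online Markov decision process (MDP), the dynamic regret can be bounded by the total variation of the rewards. Total variation is also the total error of the simplest forecaster, which repeats the last reward. This paper asks which other linear forecasters can take its place, and gives a complete answer. We propose Follow the Drifting Leader (FDL), which solves one average-reward MDP per step. Its regret is bounded by the total variation of the reward's *slope*, with no dependence on the horizon and no aperiodicity assumption. When expected return times to one state are at most $\tau$, a variant attains the optimal constant $\Theta(\tau^2)$. The improvement stops at second order: under a budget $V$ on $k$-th differences, $k\ge2$, the minimax regret over $T$ steps is of order $\tau^2T^{1-2/k}V^{2/k}$. Finally, the error of a stable linear forecaster bounds the regret on every unichain MDP if and only if its error filter has no zero on the unit circle other than a simple or double zero at $1$. Levels and linear trends qualify, while curvature and seasons of any frequency do not.**

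## I. Introduction

We study a finite MDP with known transitions whose reward function $r_t$ is revealed only after the action at time $t$. The dynamic regret compares an online algorithm with the best policy sequence in hindsight. Li and Li [1] showed that on unichain MDPs with a common recurrent state, their algorithm Follow the Weighted Leader (FWL) has dynamic regret $O(V_1)$, where

$$V_1=\sum_t\|r_t-r_{t-1}\|_\infty .$$

They also showed that the dependence on $V_1$ is optimal.

The quantity $V_1$ is the total error of the forecast $\hat r_t=r_{t-1}$. It charges for every change, including a predictable one. A steadily rising price is better forecast by $2r_{t-1}-r_{t-2}$, and an hourly electricity price by $r_{t-24}$. This suggests a question:

*For which linear forecasters can the dynamic regret be bounded by a constant times the total forecast error?*

With a single state, every forecaster qualifies, because acting greedily loses at most twice the forecast error. With several states, an action has lasting effects, and the assumptions of [1] do not force these effects to fade. We obtain three results.

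1. **Trends can be followed.** On every unichain MDP, FDL has regret $O(V_2)$, where $V_2=\sum_t\|r_t-2r_{t-1}+r_{t-2}\|_\infty$. Under the assumptions of [1], a variant has regret $O(\min\{\tau V_1,\tau^2V_2\})$, where $\tau$ is the largest expected return time. FWL can have unbounded regret while $V_2=4$.
2. **Higher-order smoothness saturates.** For rewards that vary smoothly on a time scale $\Lambda\ge\tau$, the regret per step improves from $\tau/\Lambda$ to $(\tau/\Lambda)^2$. No algorithm does better, however many derivatives are controlled. The hard instance is one server with a fixed service time.
3. **Nothing else qualifies.** We characterize all stable linear forecasters whose error bounds the regret. Every seasonal forecaster fails, whether its period is rational or irrational.

### A. Related works

Online MDPs were first analyzed through static regret [2]. The dynamic bounds in [1], [3], [4] use first-order variation budgets, with [3], [4] also learning the transitions. Zhao, Li and Zhou [5] use the path length of the comparator policies under uniform mixing. For discounted problems, Zhang, Imani and Lan [6] introduce curvature and kink terms, but these are added to a first-order path length. Our $V_2$ bound has no first-order term.

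The closest work on forecasts is by Zhang, Nakahira and Qu [7]. They bound the regret of predictive control by look-ahead errors, assuming a multi-step span contraction. That assumption makes the distant future irrelevant to the present decision, and it does not follow from the assumptions of [1]. We determine what remains possible without it.

For problems without a state, regret bounds in terms of forecast errors appear in [8], and bounds in terms of higher-order differences of a comparator appear in [9], [10]. For uncontrolled Markov chains, derivative corrections to stationary approximations are developed in [11].

Our proofs borrow three further ideas: the stochastic shortest path reduction of [12], also used in [1]; the principle that taking positive parts preserves bounded variation of the derivative [13]; and Petersen's Fourier method for sums along a rotation [14].

### B. Notations

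We write $\|\cdot\|$ for the largest absolute entry and $[N]=\{1,\dots,N\}$. Scalars are added to arrays entrywise. For a sequence $x=(x_t)_{t\in\mathbb Z}$, let $(zx)_t=x_{t-1}$, $\Delta=1-z$, and

$$\|x\|_1=\sum_t\|x_t\|,\qquad \|x\|_{1,N}=\sum_{t\le N}\|x_t\| .$$

## II. Problem formulation

The MDP has states $S=[n]$, a finite action set $A$, and known transition probabilities $p_{ij}(a)$. The rewards $r_1,\dots,r_T\in\mathbb R^{S\times A}$ are fixed in advance. At time $t$ the decision maker sees $s_t$, chooses $a_t$, earns $r_t(s_t,a_t)$, and then sees all of $r_t$. As in [1], we set $r_t=0$ for $t\notin[T]$.

Our algorithms do not know $T$. Our lower bounds also cover algorithms that know $T$, randomize, and use the whole history.

### A. Performance metric and variation measures

Let $J_T(\mathcal A)(i)$ be the expected total reward of algorithm $\mathcal A$ from state $i$. Let $J_T^*(i)$ be the optimum when all rewards are known in advance. Define

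$$\operatorname{Reg}(\mathcal A)=\|J_T^*-J_T(\mathcal A)\|,\qquad V_k=\|\Delta^kr\|_1 .$$

A *stable linear forecaster* is given by its error filter, a real rational function $q$ with $q(0)=1$ and no pole in $|z|\le1$. Its forecast $(1-q(z))r$ uses only past rewards, and its total error is

$$E_q=\|q(z)r\|_1 .$$

For example, $q=(1-z)^k$ gives $E_q=V_k$, and the forecast $r_{t-24}$ has $q=1-z^{24}$.

**Definition 1.** *The forecaster $q$ is **sufficient** if every unichain MDP admits an online algorithm and a constant $C$ such that $\operatorname{Reg}\le CE_q$ for all horizons and reward sequences.*

### B. Assumptions

We use the two assumptions of [1]. The second is needed only for explicit constants.

**Assumption 1.** *The MDP is unichain: each stationary policy has exactly one recurrent class.*

**Assumption 2.** *State $n$ is recurrent under every stationary policy.*

For a trajectory started at $s_0=i$, let $L=\min\{j\ge1:s_j=n\}$. Let $\tau$ be the supremum of $\mathbb E_iL$ over all states and all policies. Under both assumptions, $\tau$ is finite and is attained by a stationary policy [15]. Hence $\tau\le\kappa/2$, where $\kappa=2n/(1-\rho)$ is the constant in the bound of [1].

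### C. Preliminaries: average-reward MDP

For $h\in\mathbb R^n$, put $(Ph)(i,a)=\sum_jp_{ij}(a)h(j)$. Under Assumption 1, for each reward $u$ the Bellman equations

$$g+h(i)=\max_a\,(u+Ph)(i,a),\qquad h(n)=0 \tag{1}$$

have a unique solution, the gain $g^*(u)$ and the bias $h^*(u)$. The corresponding linear equations for a fixed stationary policy also have a unique solution. See [16, Ch. 8] and Appendix A.

Throughout, $K\ge1$ is a constant such that

$$\sum_{t\le N}\|h^*(u_t)-2h^*(u_{t-1})+h^*(u_{t-2})\|\le K\|\Delta^2u\|_{1,N} \tag{2}$$

for all $N$ and all sequences $u$ that vanish for $t\le0$. Lemma 4 shows that $K$ exists under Assumption 1, and that $K=6n\tau$ works under both assumptions. The case $N=1$ gives $\|h^*(u)\|\le K\|u\|$.

## III. Online Algorithm: Follow the Drifting Leader

### A. Classic algorithm: FWL

For $\theta\in[0,1)$, define the exponential smoother

$$W=\frac{(1-\theta)z}{1-\theta z}.$$

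FWL plays an average-optimal policy for the reward $(Wr)_t$. It therefore plans as though the reward will stay fixed, which is costly along a trend.

**Example 1.** Take three states. At state $3$, action $a^1$ leads to state $1$ and action $a^2$ leads to state $2$. Both of these states return to $3$. Let $T=2M$ and $x_t=M-|t-M|$, and set

$$r_t(3,a^1)=x_t,\qquad r_t(2,\cdot)=\Big(1-\frac1{2M}\Big)x_t .$$

All other rewards are zero, so $V_2=4$. For every $\theta$, FWL selects $a^1$ at all times $t\ge2$. Starting from state $3$, action $a^2$ earns at least $1/2$ more at each odd time $3\le t<M$, because it collects its reward one step later. Thus $\operatorname{Reg}(FWL)\ge(M-3)/4$.

The same loss occurs if FWL is handed $r_t$ itself, so a better forecast alone does not help.

### B. Our algorithm: FDL

FDL accepts any forecasts $\hat r_t$ computed from $r_1,\dots,r_{t-1}$. It also keeps an exponentially smoothed estimate $d_t$ of the *drift of the bias*. Adding $Pd_t$ to the forecast rewards the algorithm for entering states that are gaining value.

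**Algorithm 1: Follow the Drifting Leader**

Set $1-\theta=1/(4K)$ and $h_0=d_1=0$. For $t=1,2,\dots$:

1. Solve (1) for the reward $u_t=\hat r_t+Pd_t$, obtaining $(g_t,h_t)$.
2. Play an action attaining the maximum in (1).
3. Update $d_{t+1}=\theta d_t+(1-\theta)(h_t-h_{t-1})$.

Like FWL, this requires one average-reward solve per step.

### C. A regenerative variant: FDL-R

Under Assumption 2, we can remove the dependence on $n$ by planning for a linear trend until the next visit to state $n$. For $w,d\in\mathbb R^{S\times A}$, define

$$H(w,d)(i)=\sup\ \mathbb E_i\sum_{j=0}^{L-1}(w+jd)(s_j,a_j),\qquad
G(w,d)=\sup\ \frac{\mathbb E_n\sum_{j=0}^{L-1}(w+jd)(s_j,a_j)}{\mathbb E_nL}.$$

The suprema are over all policies. We analyze the algorithm with these quantities evaluated exactly.

**Algorithm 2: FDL-R**

Set $1-\theta=1/(12\tau)$ and $w_0=d_1=0$. For $t=1,2,\dots$:

1. Set $g_t=G(\hat r_t,d_t)$ and $w_t=\hat r_t-g_t$.
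2. Set $\tilde h_t(i)=H(w_t+d_t,d_t)(i)$ for $i\ne n$, and $\tilde h_t(n)=0$.
3. Play an action maximizing $(\hat r_t+P\tilde h_t)(s_t,\cdot)$.
4. Update $d_{t+1}=\theta d_t+(1-\theta)(w_t-w_{t-1})$.

## IV. Regret Analysis

We state the upper bounds and the lower bounds, and then prove them in that order.

### A. Regret Upper Bounds

In the analysis, all sequences generated by the algorithms vanish for $t\le0$. The forecaster and the algorithm keep running on zero rewards after time $T$.

**Theorem 1.** *Under Assumption 1, for any forecasts,*

$$\operatorname{Reg}(FDL)\le2\|r-\hat r\|_1+24K^2\|\Delta^2\hat r\|_1 .$$

*Under Assumptions 1 and 2,*

$$\operatorname{Reg}(FDL\text{-}R)\le2\|r-\hat r\|_1+256\tau^2\|\Delta^2\hat r\|_1 .$$

Two features distinguish this from [1, Theorem 1].

1) **Forecast error.** Its coefficient is $2$, as in a problem with one state.

2) **Forecast fluctuation.** Only changes of slope are charged. A linear trend of any steepness adds nothing to the second term while it lasts.

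A convenient forecaster is Brown's double exponential smoothing [17], given by $\hat r=(2W-W^2)r$ with the algorithm's own $\theta$.

**Corollary 1.** *With this forecaster, and under the respective assumptions,*

$$\operatorname{Reg}(FDL)\le\min\{52KV_1,\ 104K^2V_2\},$$

$$\operatorname{Reg}(FDL\text{-}R)\le\min\{176\tau V_1,\ 1056\tau^2V_2\}.$$

*If $\|r_t\|\le1$ for all $t$, then simultaneously for every $k\ge2$,*

$$\operatorname{Reg}(FDL\text{-}R)\le66\cdot4^k\,\tau^2\,T^{1-2/k}V_k^{2/k}.$$

The proof is in Appendix B. Since $\tau\le\kappa/2$, the bound for FDL-R never exceeds that of [1, Corollary 1] by more than an absolute factor.

### B. Fundamental Lower Bounds

For an integer $p\ge2$, the *server MDP* $\mathcal M_p$ has states $[p]$ and two actions. State $p$ is idle. There, *wait* stays at $p$ and *start* moves to $1$. Every state $i<p$ moves to $i+1$. Thus a job started at time $t$ leaves the server idle again at time $t+p$. Both assumptions hold, with $\tau=p$.

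**Theorem 2.** *Let $k,\tau\ge2$ be integers, and suppose that*

$$\tau\le(T/V)^{1/k}\le\frac{T}{42(k+1)}.$$

*For every online algorithm on $\mathcal M_\tau$, there are rewards with $\|r_t\|\le1$ and $V_k\le V$ such that*

$$\operatorname{Reg}\ge\frac{\tau^2\,T^{1-2/k}V^{2/k}}{2^{14}(k+1)^2}.$$

In this range, FDL-R is therefore minimax optimal jointly in $\tau$, $T$ and $V$, for every fixed $k\ge2$. It does not need to know $k$, $T$ or $V$.

**Remark 1.** Requiring aperiodicity does not change this minimax rate. Redirect each transition to the idle state with probability $\varepsilon$. Every stationary policy becomes aperiodic, $\tau$ does not increase, and the regret changes by $O(\varepsilon T^2)$. Now let $\varepsilon\to0$ with $T$ fixed.

The next theorem answers the question in the introduction.

**Theorem 3.** *A stable linear forecaster $q$ is sufficient if and only if it has no zero on the unit circle, except possibly a zero at $z=1$ of multiplicity at most two. When it is not sufficient, it fails on a deterministic MDP satisfying Assumptions 1 and 2.*

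Single and double exponential smoothing are thus sufficient. Quadratic extrapolation and seasonal differencing are not.

### C. Proof of Theorem 1

The proof has four steps.

1. Bound the regret by the error in predicting the next bias.
2. Bound the error of exponential smoothing by second differences.
3. Show that planning preserves second-order variation.
4. Close the feedback loop between planning and smoothing.

Write $\eta=1-\theta$.

**Step 1: Reduce the regret to a prediction error.** The following lemma adapts the auxiliary-vector argument of [1].

**Lemma 1.** *Suppose that $g_t+h_t(i)=\max_a(\hat r_t+P\tilde h_t)(i,a)$ for all $t\ge1$ and all $i$, and that the algorithm plays maximizing actions. Then for $N>T$,*

$$\operatorname{Reg}\le2\|r-\hat r\|_1+2\sum_{t=1}^{N-1}\|h_{t+1}-\tilde h_t\|+2\|h_N\|.$$

*Proof.* Every policy satisfies

$$\mathbb E\,\hat r_t(s_t,a_t)\le g_t+\mathbb E\,h_t(s_t)-\mathbb E\,\tilde h_t(s_{t+1}),$$

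with equality for the algorithm. Summed over $t\in[N-1]$, the right side equals

$$\sum_{t=1}^{N-1}g_t+h_1(s_1)+\sum_{t=1}^{N-1}\mathbb E\,(h_{t+1}-\tilde h_t)(s_{t+1})-\mathbb E\,h_N(s_N).$$

The first two terms do not depend on the policy. Replacing $\hat r$ by $r$ changes any policy's total by at most $\|r-\hat r\|_1$. Subtract the algorithm's identity from the optimal policy's inequality. □

**Step 2: Analyze the smoother.**

**Lemma 2.** *Let $x_t=d_t=0$ for $t\le0$, and let $d_{t+1}=\theta d_t+\eta\Delta x_t$. Put $X=\|\Delta^2x\|_{1,N}$. Then*

$$\|d_N\|\le\|\Delta d\|_{1,N}\le X,\qquad \|\Delta^2d\|_{1,N}\le2\eta X,$$

$$\sum_{t=1}^{N-1}\|\Delta x_{t+1}-d_t\|\le(1+1/\eta)X .$$

*Proof.* The sequence $f_t=\Delta x_t-d_t$ satisfies $f_t=\Delta^2x_t+\theta f_{t-1}$. Hence $\|f\|_{1,N}\le X/\eta$. The claims follow from the identities

$$\Delta d_t=\eta f_{t-1},\qquad \Delta^2d_t=\eta(\Delta^2x_{t-1}-\eta f_{t-2}),\qquad \Delta x_{t+1}-d_t=\Delta^2x_{t+1}+f_t .\quad\square$$

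**Step 3: Control the second differences created by planning.** The bias has kinks where the optimal policy changes. Its second differences therefore cannot be bounded pointwise by those of the reward. Convexity bounds their sum.

**Lemma 3.** *Let $F$ be a real convex function that is $c$-Lipschitz for a norm $|\cdot|$. Let $u_t=0$ for $t\le0$, and put $y_t=F(u_t)$. Then*

$$\sum_{t\le N}|\Delta^2y_t|\le3c\sum_{t\le N}|\Delta^2u_t| .$$

*Proof.* Convexity gives $F(2u_{t-1}-u_{t-2})\ge2y_{t-1}-y_{t-2}$, so $\Delta^2y_t\ge-c|\Delta^2u_t|$. Moreover,

$$\sum_{t\le N}\Delta^2y_t=\Delta y_N\le c|\Delta u_N|\le c\sum_{t\le N}|\Delta^2u_t| .$$

Combine these using $|b|=b+2\max\{-b,0\}$. □

**Lemma 4.** *Under Assumption 1, inequality (2) holds for some finite $K$. Under Assumptions 1 and 2, it holds with $K=6n\tau$.*

The proof, in Appendix A, writes each coordinate of the bias as a difference of convex Lipschitz functions.

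**Step 4: Close the loop.** We may assume $\|r-\hat r\|_1<\infty$, so that $\hat r_N\to0$. Put $Q=\|\Delta^2\hat r\|_1$ and fix $N>T$.

*FDL.* Let $X=\|\Delta^2h\|_{1,N}$, which is a finite sum. By (2) and Lemma 2,

$$X\le K(Q+2\eta X)=KQ+X/2,$$

so $X\le2KQ$. Lemma 1 applies with $\tilde h_t=h_t+d_t$. Lemma 2 gives

$$\sum_{t=1}^{N-1}\|h_{t+1}-\tilde h_t\|\le5KX,\qquad \|h_N\|\le K\|u_N\|\le K\|\hat r_N\|+KX .$$

Therefore $\operatorname{Reg}\le2\|r-\hat r\|_1+24K^2Q+2K\|\hat r_N\|$. Let $N\to\infty$.

*FDL-R.* On the event $L>j$, the conditional expectation of $L-j$ is at most $\tau$. Thus, under every policy,

$$\mathbb E\sum_{j<L}j\le\mathbb E\sum_{j<L}(L-j)\le\tau\,\mathbb EL .$$

It follows that, for the norm $\|w\|+\tau\|d\|$, the function $G$ is $1$-Lipschitz and $H$ is $\tau$-Lipschitz. Both vanish at the origin, and $G$ is convex as a supremum of linear functions.

Put $h_t=H(w_t,d_t)$. Since $1\le\mathbb E_nL\le\tau$, the choice of $g_t$ gives $h_t(n)=0$. Conditioning on the first transition gives

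$$h_t(i)=\max_a(w_t+P\tilde h_t)(i,a),$$

so Lemma 1 applies.

Now let $X=\|\Delta^2w\|_{1,N}$. Lemma 3 applied to $G$, followed by Lemma 2, yields

$$X\le Q+3(Q+2\tau\eta X)=4Q+X/2,$$

so $X\le8Q$. Both $h_{t+1}$ and $\tilde h_t$ vanish at state $n$. Hence

$$\|h_{t+1}-\tilde h_t\|\le\tau\|\Delta w_{t+1}-d_t\|+\tau^2\|\Delta d_{t+1}\| .$$

By Lemma 2, these terms sum to at most $\tau(1+12\tau)X+\tau^2X\le14\tau^2X$.

Also $\|w_N\|\le2\|\hat r_N\|+\tau X$, so $\|h_N\|\le2\tau\|\hat r_N\|+2\tau^2X$. Lemma 1 now gives

$$\operatorname{Reg}\le2\|r-\hat r\|_1+256\tau^2Q+4\tau\|\hat r_N\| .$$

Let $N\to\infty$. □

### D. Proof of Theorem 2

The server is paid a smooth wage while it works. The wage eventually turns negative, and the best alignment of the jobs depends on when this happens modulo the service time. We keep this residue hidden until the algorithm has chosen its alignment.

**Step 1: Construct the rewards.** Set

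$$p=\tau,\quad\Lambda=(T/V)^{1/k},\quad D=\lceil2\Lambda\rceil,\quad R=(k+1)D,\quad M=2R .$$

Then $M\le6(k+1)\Lambda\le T/7$. Take $\lfloor T/(7M)\rfloor\ge T/(14M)$ consecutive blocks of length $7M$, with zero rewards afterwards. Index each block by $-M+1,\dots,6M$.

Independently for each block, draw $\xi$ uniformly from $\{0,\dots,p-1\}$. Let $y$ be the piecewise linear function through

$$(0,0),\quad(M,1),\quad(2M+\xi,1),\quad(4M+\xi,-1),\quad(5M+\xi,0),$$

and zero elsewhere. Let $b_D$ be the uniform distribution on $\{0,\dots,D-1\}$, and let $\check b_D$ be its reflection. With $*$ denoting convolution, put

$$\varphi=(b_D*\check b_D)^{*k},\qquad x=b_p*\varphi*y .$$

The sequence $x$ is supported inside the block, and $|x_t|\le1$. Let $r_t(i,a)=x_t$, except that waiting at the idle state earns zero.

Since $\|\Delta^2y\|_1=6/M$ and $\|\Delta b_D\|_1=2/D$,

$$V_k\le\frac T{7M}\cdot\frac6M\Big(\frac2D\Big)^{k-2}\le T\Big(\frac2D\Big)^k\le V .$$

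**Step 2: Compute the value of each alignment.** A job started at time $t$ earns

$$F_t=\sum_{j=0}^{p-1}x_{t+j}=p\,(\nu*y)_t,\qquad \nu=\check b_p*b_p*\varphi .$$

The distribution $\nu$ is symmetric and supported in $[-R,R]$. It gives mass $1/p$ to each residue class modulo $p$, because $b_p$ does.

Let $t^*=3M+\xi$. By symmetry of $\nu$, we have $F_t=p(t^*-t)/M$ for $|t-t^*|\le R$. Also $F\ge0$ before $t^*$ and $F\le0$ after it. Thus $f=\max\{F,0\}$ satisfies

$$f_{t+1}-2f_t+f_{t-1}=\frac pM\Big[\nu(t)-\nu(t-M)-\nu(t-2M-\xi)+\mathbf 1_{(t=t^*)}\Big].$$

Let $Y_\ell=\sum_{t\equiv\ell\ (\mathrm{mod}\ p)}f_t$. Summing over a residue class gives

$$Y_{\ell+1}-2Y_\ell+Y_{\ell-1}=\frac{p\mathbf 1_{(\ell\equiv t^*)}-1}{M}.$$

A periodic sequence is determined up to a constant by its second differences. Therefore

$$Y_{t^*+j}=Y_{t^*}+\frac{j(p-j)}{2M},\qquad0\le j<p. \tag{3}$$

**Step 3: Compare online and offline rewards.** Start with an idle server. In hindsight one can earn $\max_\ell Y_\ell$ in every block, by starting jobs at the times of the best residue class at which $f_t>0$. The gaps between these stretches exceed $p$, so this schedule is feasible.

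For the online algorithm, put $t_0=M+R$. The sequence $f$ is nondecreasing up to $t_0$ and nonincreasing afterwards. The rewards before $t_0$ do not depend on $\xi$. Let $\ell\in[t_0,t_0+p-1]$ be the first idle time from $t_0$ on. It is determined by $s_{t_0}$, so it is independent of $\xi$.

The successive starts from $\ell$ on occur no earlier than $\ell,\ell+p,\dots$. The earlier starts, read backwards, occur no later than $\ell-p,\ell-2p,\dots$. By the monotonicity of $f$, the jobs started in the block earn at most $Y_\ell$.

The residue of $\ell-t^*$ is uniform. By (3), the expected regret in a block is at least

$$\frac1{2M}\Big(\Big\lfloor\frac{p^2}4\Big\rfloor-\frac{p^2-1}6\Big)\ge\frac{p^2-1}{24M}\ge\frac{p^2}{32M}.$$

Summing over blocks gives expected regret at least

$$\frac{p^2T}{448M^2}\ge\frac{p^2T}{2^{14}(k+1)^2\Lambda^2}.$$

Some realization of the rewards has at least this regret. □

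### E. Proof of Theorem 3

**Step 1: Reduce to one frequency.** A rational function without poles on the unit circle has an absolutely summable Laurent expansion there. It therefore acts boundedly on summable sequences. Consequently, $E_{q'}\le CE_q$ whenever $q'/q$ has no pole on the circle.

If $q$ satisfies the stated condition, then $V_2\le CE_q$, and Corollary 1 shows that $q$ is sufficient. Otherwise $E_q\le CE_{q_1}$, where $q_1$ is one of

$$(1-z)^3,\qquad1+z,\qquad1-2z\cos\omega+z^2\quad(0<\omega<\pi).$$

It remains to show that none of these is sufficient.

For $(1-z)^3$, apply Theorem 2 on $\mathcal M_2$ with $k=3$ and $V=T/\Lambda^3$. The ratio of the regret to $V_3$ is $\Omega(\Lambda)$, and $\Lambda$ can be arbitrarily large.

We treat the other two filters together, taking $\omega=\pi$ for $1+z$. Suppose that each coordinate of a sequence $c$ is a sinusoid of frequency $\omega$ and amplitude at most $\alpha$. Then $q_1(z)c=0$, and direct substitution gives

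$$\big\|q_1(z)\big(c_t\mathbf 1_{(t\ge t_1)}\big)_t\big\|_1\le2\alpha. \tag{4}$$

Thus a sinusoid incurs forecast error only when it is switched on or off.

**Step 2: Use sinusoids to favor one alignment.** If $\omega/(2\pi)$ is rational, let $p\ge2$ be its reduced denominator. Otherwise let $p=2$. For a phase $\beta$ and $j\in\{0,1,2,3\}$, set

$$\gamma_t(j)=\cos(\omega t+\beta+j\pi/2),\qquad
v_t(j)=\begin{cases}\cos\omega t&\text{in the rational case},\\ \sin(\omega t+\beta+j\pi/2)&\text{in the irrational case}.\end{cases}$$

Outside a countable set of phases, $\gamma_t$ has a unique maximizer $j_t$ for every $t$. Moreover $\gamma_t(j_t)\in[1/\sqrt2,1]$.

Put $y_t=v_t(j_t)$. For a finite interval $I$, let

$$Y_\ell(I)=\sum_{t\in I,\ t\equiv\ell\ (\mathrm{mod}\ p)}y_t ,$$

and call $\max_\ell Y_\ell(I)-\min_\ell Y_\ell(I)$ the *spread* of $I$.

**Lemma 5.** *The spread of $[N]$ is unbounded as $N$ and the nonexceptional phase $\beta$ vary.*

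The proof is in Appendix C. Choose $\beta$ and $N$ with a large spread. Among the final segments of $[N]$, let $I$ have the largest spread, denoted by $Z$. Then $Z$ can be made arbitrarily large, and every final segment of $I$ has spread at most $Z$.

**Step 3: Construct the rewards.** Extend $\mathcal M_p$ so that each action also selects an index $j\in\{0,1,2,3\}$, with no effect on the transitions. This MDP depends only on $\omega$ and satisfies both assumptions.

Choose $M>2Z$ so large that $j_t$ maximizes both $M\gamma_t+v_t$ and $M\gamma_t-v_t$ for all $t\in I$. Then choose a multiple $D$ of $p$ such that

$$D\ge\max\{N,2p\},\qquad M|e^{\mathrm i\omega D}-1|\le1 .$$

Such a $D$ exists because rotations are recurrent.

Use $B$ blocks, each indexed by $t\in[D]$, and draw an independent uniform sign $\sigma$ for each block. The reward for selecting $j$ is

$$\begin{cases}M\gamma_t(j)+\sigma v_t(j)\mathbf 1_{(t\in I)}&\text{when starting a job},\\ (M-2Z)\gamma_t(j)&\text{when waiting at the idle state},\\ M\gamma_t(j)&\text{when busy}.\end{cases}$$

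Each block switches $v$ on and off. It also resets the phase of the large terms, which adds a sinusoid of amplitude at most $1$. Including the two ends of the horizon, (4) gives

$$E_{q_1}\le6B+4M. \tag{5}$$

**Step 4: Bound the regret.** Selecting $j_t$ is always best, so we may assume that every policy does so. Subtract the common reward $M\gamma_t(j_t)$. A start then earns $\sigma y_t\mathbf 1_{(t\in I)}$, a busy step earns zero, and a wait costs between $Z$ and $2Z$.

Within a block, let $\ell_t$ be the first idle time from $t$ on, and put

$$\Psi_t=\sigma Y_{\ell_t}\big(I\cap[t,\infty)\big).$$

A start or a busy step earns exactly $\Psi_t-\Psi_{t+1}$. At a wait, $|\Psi_{t+1}-\Psi_t|\le Z$ by the choice of $I$. Telescoping shows that the block earns

$$\sigma Y_{\ell_1}(I)+\big(\text{one term in }[-3Z,0]\text{ for each wait}\big). \tag{6}$$

For an online algorithm, $\ell_1$ is independent of the block's sign. Its expected total is therefore at most zero.

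Choose $B_0$, depending only on $p$, so that the sum $\Sigma$ of $B_0$ independent signs has $\mathbb E|\Sigma|\ge6p+2$. Split the blocks into groups of $B_0$. In hindsight, at most $p-1$ waits in the first block of a group reach the residue class that is best for that group. By (6), the group earns in expectation at least

$$\mathbb E\max_\ell\big(\Sigma\cdot Y_\ell(I)\big)-3pZ=\frac Z2\,\mathbb E|\Sigma|-3pZ\ge Z .$$

When $B_0$ divides $B$, some realization thus has regret at least $ZB/B_0$. Taking $B\ge M$ in (5) gives

$$\operatorname{Reg}\ge\frac{Z}{10B_0}\,E_{q_1}.$$

Since $Z$ is arbitrarily large on a fixed MDP, $q_1$ is not sufficient. □

## V. Conclusion

The total variation bound for unichain online MDPs extends by exactly one order. Smoothing the drift of the bias gives regret proportional to the second-order variation, and a regenerative variant attains the optimal constant $\Theta(\tau^2)$. No such bound holds on all unichain MDPs for higher differences or seasonal filters.

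Two questions remain open. One is to characterize the sufficient forecasters of a given MDP. The other is to find the growth rate of the regret at an irrational frequency, where we have shown only that no constant multiple of the forecast error bounds it.

## Appendix

### A. Proof of Lemma 4

We first recall why the bias is unique. The gain in any solution of (1) is the optimal average reward. Let $h,h'$ be two solutions with greedy deterministic policies $\pi,\pi'$, and put $\delta=h-h'$. Then $P_{\pi'}\delta\le\delta\le P_\pi\delta$. The maximizers of $\delta$ are therefore closed under $\pi$, and its minimizers are closed under $\pi'$. If $\delta$ were not constant, combining the two policies would give two recurrent classes. Hence $\delta=\delta(n)=0$.

The pair $(g^*(u),h^*(u))$ solves the linear equations of some deterministic policy. It therefore always equals one of finitely many linear functions of $u$, and so it is locally bounded. Limits of solutions of (1) are solutions, so uniqueness makes it continuous.

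Fix a state $i$. The continuous function $f(u)=h^*(u)(i)$ takes its values among linear functions $\ell_1(u),\dots,\ell_J(u)$. Put

$$\Phi=\sum_{a<b}|\ell_a-\ell_b| .$$

On any line, $f$ is piecewise affine. Suppose that it passes from $\ell_a$ to $\ell_b$ and its slope changes by $\delta$. At that point the slope of $|\ell_a-\ell_b|$ increases by $2|\delta|$. Thus $f+\Phi$ is convex on every line.

Both $f+\Phi$ and $\Phi$ are therefore convex and Lipschitz. Applying Lemma 3 to each and summing over $i$ proves (2).

Now add Assumption 2. Since $h^*(u)(n)=0$, equation (1) is the optimality equation of the process stopped at time $L$ with reward $u-g^*(u)$. Its unique solution is the optimal value of that process [15]; see also [1, Lemma 7]. Therefore

$$h^*(u)(i)+\tau g^*(u)=\sup\Big[\mathbb E_i\sum_{j<L}u(s_j,a_j)+(\tau-\mathbb E_iL)\,g^*(u)\Big].$$

The gain is convex and $1$-Lipschitz, as a maximum of averages of $u$. Since $\tau-\mathbb E_iL\ge0$, the right side is convex and $\tau$-Lipschitz. So is $\tau g^*$. Lemma 3 gives the constant $6\tau$ for each coordinate, and hence $K=6n\tau$. □

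### B. Proof of Corollary 1

Write $\eta=1-\theta$. On summable sequences, the operators $W$, $1-W$ and $(1-\theta z)^{-1}$ have norms at most $1$, $2$ and $1/\eta$. They satisfy

$$1-W=\frac{\Delta}{1-\theta z},\qquad W\Delta=\eta z(1-W).$$

Put $U=\min\{2V_1/\eta,\ V_2/\eta^2\}$. Since $r-\hat r=(1-W)^2r$ and $\Delta^2\hat r=(2-W)W\Delta^2r$, we obtain

$$\|r-\hat r\|_1\le U,\qquad\|\Delta^2\hat r\|_1\le3\min\{2\eta V_1,V_2\}=3\eta^2U .$$

Theorem 1 bounds the regret by $13U/2$ for FDL and by $22U/3$ for FDL-R. Substituting the two values of $\eta$ proves the first two claims.

For the last claim we use the Kallman–Rota inequality [18]: the generator $\mathsf A$ of a strongly continuous contraction semigroup on a Banach space satisfies $\|\mathsf Ax\|^2\le4\|x\|\|\mathsf A^2x\|$ on the domain of $\mathsf A^2$.

The bounded operator $-\Delta$ generates the contraction semigroup $e^{-s}e^{sz}$ on summable sequences. Hence $V_j^2\le4V_{j-1}V_{j+1}$, so the sequence $2^{j^2}V_j$ is log-convex. Interpolating between $j=0$ and $j=k$ gives

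$$V_2\le4^{k-2}V_0^{1-2/k}V_k^{2/k}.$$

Finally, $V_0\le T$. □

### C. Proof of Lemma 5

In the rational case, $Y_\ell([Np])=N\cos\omega\ell$. The spread is at least $N(1-\cos\omega)$, which is unbounded.

In the irrational case, $y_t=\psi(\omega t+\beta)$, where $\psi$ has period $\pi/2$ and equals $\sin$ on $(-\pi/4,\pi/4)$. The spread of $[N]$ is $|S_N(\beta)|$, where

$$S_N(\beta)=\sum_{t=1}^N(-1)^t\psi(\omega t+\beta).$$

Expand $\psi(x)=\sum_mc_me^{4\mathrm imx}$. Direct integration gives $c_0=0$ and, for $m\ne0$,

$$|c_m|=\frac{8\sqrt2\,|m|}{\pi(16m^2-1)}\ge\frac1{5|m|}.$$

Put $\zeta_m=-e^{4\mathrm im\omega}$, which differs from $1$ by irrationality. By Parseval's identity, the mean of $|S_N(\beta)|^2$ over a period is

$$\sum_m|c_m|^2\,\frac{|1-\zeta_m^N|^2}{|1-\zeta_m|^2}.$$

For each $m$, the Cesàro averages of $|1-\zeta_m^N|^2$ over $N$ tend to $2$. If the spreads were bounded, Fatou's lemma would therefore give

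$$\sum_m\frac{|c_m|^2}{|1-\zeta_m|^2}<\infty. \tag{7}$$

Chebyshev's approximation theorem [19, Theorem 440] states that for irrational $\vartheta$ and real $\alpha$, there are infinitely many $m\ge1$ for which $m\vartheta-\alpha$ is within $3/m$ of an integer. Take $\vartheta=2\omega/\pi$ and $\alpha=1/2$. Then $|1-\zeta_m|\le6\pi/m$ for infinitely many $m$. Each such $m$ contributes at least $(30\pi)^{-2}$ to (7), a contradiction. □
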